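# Deleting the zero residuals in least absolute deviation model selection with many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A least absolute deviation (LAD) fit with $k$ coefficients has $k$ zero residuals, which are customarily deleted before the scale is estimated. We ask whether this deletion does for LAD what the divisor $n-k$ does for least squares. The errors are assumed to have a symmetric density satisfying mild regularity conditions.

In a one-way layout with a fixed odd cell size, integrable cell medians and a fixed number of normal predictors, the answer is yes: the studentized likelihood ratio statistic is asymptotically chi-square. With an intercept, normal predictors and $k=\kappa n+O(\sqrt n)$, the answer is no for every such error law and every $\kappa\in(0,1)$. The statistic for one irrelevant predictor converges to $\rho\chi^2_1$ with an explicit $\rho>1$. Moreover, $\rho=1+\kappa/3+o(\kappa)$ as $\kappa\to0$, and $\rho<1+\kappa/\{3(1-\kappa)\}$ for unimodal errors.

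In the second setting, the kick-off algorithm of Shende and Kashid, with their preferred scale estimator and the BIC penalty, retains $n^{1-1/\rho+o_p(1)}$ irrelevant predictors. This holds when a positive fraction of the predictors is irrelevant and the partial correlation matrix has bounded norm. For unimodal errors and sufficiently strong signals, multiplying the scale estimator by $1+k/\{3(n-k)\}$ restores consistency.

**Keywords:** LAD regression, zero residuals, degrees of freedom, kick-off algorithm, consistency

## 1. Introduction

Consider the linear regression model
$$y=X\beta+\varepsilon, \tag{1.1}$$
where $X$ is an $n\times k$ matrix and the errors are independent with distribution function $F$ and density $f$. Let $L$ and $L_p$ be the minimal sums of absolute residuals in the full model and in a submodel with $p$ coefficients. Shende and Kashid (2019) proposed the criterion
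$$CR_p=D_p+C_n(p),\qquad D_p=\Big(1-\frac{k-p}{n}\Big)\frac{2(L_p-L)}{\hat\tau}, \tag{1.2}$$
where $C_n(p)$ is a penalty and $\hat\tau$ estimates $\tau=1/\{2f(0)\}$. For fixed $k$ and a correct submodel, $D_p$ is asymptotically $\chi^2_{k-p}$.

The scale is estimated from a spacing of the central residuals, as in McKean and Schrader (1984). Birkes and Dodge (1993) advised deleting the zero residuals first, and Dielman (2006) compared several variants by simulation. Shende and Kashid found that deletion improves selection. Their theory is for fixed $k$, but they ran their algorithms with $k/n$ as large as $1/2$, so that half of the residuals were discarded. In least squares, the divisor $n-k$ calibrates the $F$ statistic at any ratio $k/n$. It is natural to ask whether deletion calibrates $D_p$ in the same way.

Much is known about regression with $k$ proportional to $n$. El Karoui *et al.* (2013), Donoho and Montanari (2016) and Thrampoulidis *et al.* (2018) determined the error of M-estimators. El Karoui and Purdom (2018) studied the resulting failure of residual-based bootstraps. Gibbs *et al.* (2025) studied the dual variables of quantile regression. Sur *et al.* (2019) obtained rescaled chi-square limits for smooth likelihoods, and Bellec and Koriyama (2023) estimated the error of an M-estimator whose loss has a Lipschitz derivative. Neither of these last two results covers LAD. Bai *et al.* (2023) analysed the kick-off method for least squares. For quantile regression with fixed effects, Galvao *et al.* (2020) let the cell size diverge. To our knowledge, the limit of the deletion estimator and the direction of the error in $D_p$ have not been determined for $k$ proportional to $n$.

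We show that deletion is asymptotically exact for a factor with odd cells, whereas for normal predictors it always gives too small a scale. The usual penalties lie exactly on the boundary of consistency for the kick-off algorithm, so this strict inequality decides whether the algorithm is consistent.

Section 2 derives the limits of the scale estimators and of the likelihood ratio statistics. Section 3 compares the two limits. Section 4 treats the kick-off algorithm, and Section 5 discusses the scope of the results.

## 2. Deletion of zero residuals

Write $\bar F=1-F$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. "W.h.p." means with probability tending to one.

Let $\hat\beta$ be the LAD estimator of the full model, and put
$$e=y-X\hat\beta,\qquad t=X(\hat\beta-\beta)=\varepsilon-e.$$
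Order the $m$ nonzero residuals as $e_{(1)}\le\dots\le e_{(m)}$. The estimator of Birkes and Dodge is
$$\hat\tau_1=\frac{\sqrt m\,(e_{(l_2)}-e_{(l_1)})}{4},\qquad l_1,l_2=\frac m2\mp\sqrt m+O(1).$$
Shende and Kashid also use
$$\hat\tau_2=\frac{\sqrt m\,(e_{(l_2)}-e_{(l_1)})}{z_{0.025}},\qquad l_1,l_2=\frac m2\mp\frac{z_{0.025}\sqrt m}{2}+O(1).$$
Their preferred estimator $\hat\tau_4$ replaces the normal quantile by a Student quantile. The estimators $\hat\tau_3$ and $\hat\tau_5$ are $\hat\tau_2$ and $\hat\tau_4$ computed from all $n$ residuals. We keep these definitions as published, and note that $\hat\tau_2$ and $\hat\tau_4$ are on twice the scale of $\hat\tau_1$.

**Condition 1.** *The errors are independent of $X$. Their density $f$ is even, bounded, continuous and positive, and $f(x)\le C(1+|x|)\bar F(x)$ for some constant $C$.*

No moments are required. The normal, Laplace, Student, Cauchy and slash laws satisfy Condition 1, as do finite mixtures of centred normals.

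Let $X_B$ denote the rows of $X$ indexed by $B$. Call a full rank design *regular* if, for every nonsingular $k\times k$ submatrix $X_B$ and every sign vector $s$ on $B^c$, no coordinate of $(X_B')^{-1}X_{B^c}'s$ equals $\pm1$. The next lemma uses the decomposition by interpolated subsets of Koenker and Bassett (1978).

**Lemma 1.** *Assume Condition 1. Let $X$ be almost surely regular, with $k/n\to\kappa\in(0,1)$. Suppose that, in probability, the empirical law of $(t_i,e_i)$ converges weakly to the law of a pair $(t^\circ,e^\circ)$, and $n^{-1}\sum|t_i|\to E|t^\circ|<\infty$. Suppose also that this law is symmetric about the origin, that $\Pr(e^\circ=0)=\kappa$, and that $\Pr(0<e^\circ<\delta)>0$ for every $\delta>0$. Put*
$$p_0=\frac1{1-\kappa}\,E\Big[\frac{f(t^\circ)}{\bar F(t^\circ)};\,e^\circ>0\Big]. \tag{2.1}$$
*Then $\hat\tau_1\to1/(2p_0)$ and $\hat\tau_2,\hat\tau_4\to1/p_0$ in probability, while $\hat\tau_3=\hat\tau_5=0$ w.h.p.*

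**Proof:** Some LAD fit interpolates a set $B$ with $X_B$ nonsingular. Almost surely its other residuals are nonzero, with signs $s$, say. Such a fit is optimal if and only if $(X_B')^{-1}X_{B^c}'s\in[-1,1]^k$. By regularity this vector is then interior to the cube, so the fit is unique and $m=n-k$.

The optimality condition does not involve $\varepsilon$. When it holds, the event that the fit has pattern $(B,s)$ is
$$\{s_i(\varepsilon-XX_B^{-1}\varepsilon_B)_i>0\text{ for all }i\notin B\}.$$
Therefore, given $(X,B,s,\varepsilon_B)$, the nonzero residuals are independent with densities
$$x\mapsto f(t_i+x)\,1\{s_ix>0\}/\bar F(s_it_i).$$
Let $p_n$ be the average of these densities and $P_n$ its distribution function.

The fraction of zero residuals tends to $\Pr(e^\circ=0)$. Hence the empirical law of the remaining pairs converges to the conditional law given $e^\circ\ne0$. For $0<x\le1$, Condition 1 gives $f(t+x)/\bar F(t)\le C(2+|t|)$. Continuity, uniform integrability and symmetry then give, for any $\delta_n\to0$,
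$$\sup_{0<|x|\le\delta_n}|p_n(x)-p_0|=o_p(1). \tag{2.2}$$

The variables $U_i=P_n(e_i)$, $i\notin B$, are conditionally independent, and their average law is uniform. The number of them in an interval $I\subset(0,1)$ has mean $m|I|$ and variance at most $m|I|$. Thus the number below $1/2$ is $m/2+O_p(\sqrt m)$. The signed number between $1/2$ and $1/2+x/\sqrt m$ is $x\sqrt m+o_p(\sqrt m)$, uniformly for bounded $x$ by monotonicity. For ranks $l_1,l_2=m/2+O(\sqrt m)$, it follows that
$$U_{(l_2)}-U_{(l_1)}=(l_2-l_1)/m+o_p(m^{-1/2}).$$
Zero is the unique median of the limiting conditional law, so $e_{(l_1)}$ and $e_{(l_2)}$ tend to zero in probability. By (2.2),
$$e_{(l_2)}-e_{(l_1)}=(l_2-l_1)/(mp_0)+o_p(m^{-1/2}).$$
This gives the first three limits. Among all $n$ residuals, the zeros occupy the ranks between $(1\mp\kappa)n/2+o_p(n)$, which gives the last claim. □

### 2.1. One-way layout

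**Condition 2.** *The observations form $N\to\infty$ cells of a fixed odd size $T\ge3$. The design consists of the cell indicators and a fixed number of predictors with independent $N(0,\Sigma)$ rows, where $\Sigma$ is positive definite. The median $M$ of $T$ errors satisfies $E|M|<\infty$.*

This is the LAD version of the Neyman–Scott problem, and $k/n\to1/T$. Cauchy errors are allowed. Let $M^-\le M^+$ be the two middle values among $T-1$ errors, and put
$$\tau_T=\frac{T-1}{2T\,Ef(M^+)}.$$

**Theorem 1.** *Under Conditions 1 and 2, $\hat\tau_1\to\tau_T$ in probability. If a submodel omits exactly $j$ of the normal predictors, all with zero coefficients, then $D_p$ computed with $\hat\tau_1$ converges in law to $\chi^2_j$.*

**Proof:** We first check regularity. Condition on a nonsingular $X_B$ and fix $l\in B$. Let $\theta$ have fitted value one at $l$ and zero on the rest of $B$. The coordinate to be checked is $\sum_{i\notin B}s_i(X\theta)_i$. If $\theta$ has a nonzero slope, this sum has a continuous law. Otherwise $X\theta$ is the indicator of a cell that meets $B$ only in $l$. The sum then consists of $T-1$ signs and is even.

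We may take $\Sigma=I$. Eliminating the cell effects leaves the objective
$$\sum_{i=1}^N V(\varepsilon^{(i)}-W_ib),\qquad V(x)=\sum_{l=1}^T|x_l-\operatorname{med}x|.$$
Here $b$ is the error in the slopes, and $\varepsilon^{(i)}$ and $W_i$ are the errors and predictors of cell $i$. The function $V$ is convex and Lipschitz, with gradient $u_l(x)=\operatorname{sign}(x_l-\operatorname{med}x)$ almost everywhere. The vector $u(\varepsilon^{(1)})$ is exchangeable, sums to zero and has squared length $T-1$. Its mean is therefore zero and its covariance is $\Pi=I-\mathbf 1\mathbf 1'/T$.

Let $M^\pm(w)$ be the middle values of $\varepsilon_l+w_l$, $2\le l\le T$. Then
$$Eu_1(\varepsilon^{(1)}+w)=E\{\bar F(M^+(w)-w_1)-F(M^-(w)-w_1)\}.$$
By dominated convergence, $Eu(\varepsilon^{(1)}+w)$ is differentiable at $w=0$. Its Jacobian is invariant under permutations, annihilates $\mathbf 1$, and has diagonal entries $2Ef(M^+)$. Hence it equals $\Pi/\tau_T$.

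Since $EW_i'\Pi W_i=(T-1)I$ and $m\sim N(T-1)$, we obtain for fixed $b$
$$\sum_i\{V(\varepsilon^{(i)}-W_ib/\sqrt m)-V(\varepsilon^{(i)})\}=-b'\Xi_n+\frac{\|b\|^2}{2\tau_T}+o_p(1),$$
where $\Xi_n=m^{-1/2}\sum_iW_i'u(\varepsilon^{(i)})$ converges in law to $N(0,I)$. Indeed, the remainder after the linear term has variance $o(1)$, again by dominated convergence. By the convexity lemma (Pollard, 1991), the expansion is uniform on compact sets. Consequently $\hat b=O_p(n^{-1/2})$ and $2(L_p-L)\to\tau_T\chi^2_j$ in law.

The values of $t$ in cell $i$ differ from $\operatorname{med}\varepsilon^{(i)}$ by at most $2\|W_i\hat b\|$. Thus Lemma 1 applies with $(t^\circ,e^\circ)=(M,\varepsilon_1-M)$. The event $e^\circ>0$ is $\{\varepsilon_1>M^+\}$, and $M=M^+$ on this event. Conditioning on $M^+$ in (2.1) gives
$$p_0=\frac{Ef(M^+)}{1-1/T}=\frac1{2\tau_T}.\qquad\square$$

For example, $\tau_3=1/(3\int f^2)$, which equals $4\tau/3$ for Cauchy errors. In that case the true value of $\tau$ would give a test of the wrong size, while $\hat\tau_1$ gives the right size.

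### 2.2. Normal predictors

**Condition 3.** *The rows of $X$ are $(1,x_i')$, where the $x_i$ are independent $N(0,\Sigma)$ vectors of dimension $d=k-1$. The matrix $\Sigma$ is positive definite, and $k=\kappa n+O(\sqrt n)$ with $\kappa\in(0,1)$.*

Both $\Sigma$ and $\beta$ may depend on $n$. Let $Z$ be standard normal and independent of $\varepsilon_1$, and put $z=\varepsilon_1+rZ$. For LAD, the equations of El Karoui *et al.* (2013) in the unknowns $r,c>0$ are
$$\Pr(|z|\le c)=\kappa,\qquad E\min(z^2,c^2)=\kappa r^2. \tag{2.3}$$
The first equation determines $c$ continuously from $r$. The ratio $E\min(z^2,c^2)/r^2$ then diverges as $r\to0$. As $r\to\infty$, it tends to $\kappa-2x[\varphi(x)-x\{1-\Phi(x)\}]<\kappa$, where $x=\Phi^{-1}\{(1+\kappa)/2\}$. Hence a solution exists. Lemma 2 below holds for any solution, which shows that it is unique.

Let $g$ be the density of $z$, and define
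$$u^\circ=\max\{-1,\min(1,z/c)\},\qquad e^\circ=z-cu^\circ,\qquad t^\circ=cu^\circ-rZ,\qquad q=E(u^\circ)^2=\frac{\kappa r^2}{c^2}.$$
Let $a$ be the error in the intercept and $\Sigma^{-1/2}b$ the error in the slopes. The LAD objective becomes
$$Q(a,b)=\|\varepsilon-a\mathbf 1-Wb\|_1,$$
where $W$ is an $n\times d$ standard normal matrix. Denote its minimizer by $(\hat a,\hat b)$. By duality,
$$L=\max\{u'\varepsilon:\ u\in[-1,1]^n,\ \mathbf 1'u=0,\ W'u=0\}.$$
Finally, put
$$\ell=\log n,\qquad \Delta=\ell\sqrt n,\qquad \eta=\ell n^{-1/4},\qquad L^\circ=\|\varepsilon\|_1+nE(|e^\circ|-|\varepsilon_1|).$$

The following lemma is a quantitative form of the Gaussian comparison argument of Thrampoulidis *et al.* (2018). We include the proof because we need to control all nearly optimal points.

**Lemma 2.** *Under Conditions 1 and 3, the following hold.*

(a) *W.h.p., $|L-L^\circ|\le\Delta$.*

(b) *W.h.p., the set $\{b:\min_aQ(a,b)\le L^\circ+2\Delta\}$ has diameter at most $n^{-1/9}$, and all its points satisfy $|\|b\|-r|\le\eta$.*

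(c) *W.h.p., the set $\{u/\sqrt n:u\in[-1,1]^n,\ W'u=0,\ u'\varepsilon\ge L^\circ-\Delta\}$ has diameter at most $n^{-1/9}$, and all its points have length within $\eta$ of $\sqrt q$.*

(d) *If $\psi(t,e)$ is bounded and Lipschitz, or equals $|t|$, then $n^{-1}\sum\psi(t_i,e_i)\to E\psi(t^\circ,e^\circ)$ in probability.*

**Proof:** Let $h\in\mathbb R^n$ and $\gamma\in\mathbb R^d$ be independent standard normal vectors. Gordon's inequality (Gordon, 1988; Thrampoulidis *et al.*, 2015) states that, for a compact set $\mathcal I$ of pairs $(b,w)$,
$$\Pr\Big(\min_{\mathcal I}\max_{\|v\|=1}v'(Wb-w)\le0\Big)\le2\Pr\Big(\min_{\mathcal I}\max_{\|v\|=1}\{\gamma'b+v'(\|b\|h-w)\}\le0\Big).$$
Apply it to $W'$ and to $W$, and exhaust by compact sets. For $\sigma$-compact sets $\mathcal U$ and $\mathcal T$ that depend only on $\varepsilon$, this gives
$$\Pr(\exists u\in\mathcal U:W'u=0)\le2\Pr(\exists u\in\mathcal U:h'u\ge\|\gamma\|\|u\|), \tag{2.4}$$
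$$\Pr(\exists b:(\|b\|,Wb)\in\mathcal T)\le2\Pr(\exists(\sigma,w)\in\mathcal T:\|w+\sigma h\|\le\sigma\|\gamma\|). \tag{2.5}$$

In this proof, $u^\circ,e^\circ,t^\circ$ also denote the vectors formed from $z_i=\varepsilon_i+rh_i$. Stein's identity gives $rE(Zu^\circ)=cq$, so $E(u^\circ t^\circ)=0$. By the central limit theorem,
$$\|e^\circ\|_1-L^\circ,\quad \mathbf 1'u^\circ,\quad (u^\circ)'t^\circ,\quad \|u^\circ\|^2-nq,\quad r^2\|\gamma\|^2-c^2\|u^\circ\|^2$$
are all $O_p(\sqrt n)$. The $O_p$ terms below come from these quantities, so they are uniform in the points considered.

*Dual points.* If $u\in[-1,1]^n$ and $h'u\ge\|\gamma\|\|u\|$, then
$$u'\varepsilon\le L^\circ-\sum_i|e_i^\circ||u_i-u_i^\circ|-c(\|u\|\|u^\circ\|-u'u^\circ)+O_p(\sqrt n).$$
In particular, $u'\varepsilon\le L^\circ+\Delta$ w.h.p. If $u'\varepsilon\ge L^\circ-\Delta$, both subtracted terms are at most $2\Delta$. With $\lambda=\|u\|/\|u^\circ\|$, the second term gives $\|u-\lambda u^\circ\|^2=O(\Delta)$. A positive fraction of the indices have $|e_i^\circ|\ge1$, and for these
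$$|1-\lambda|\le|u_i-u_i^\circ|+|u_i-\lambda u_i^\circ|.$$
Summing gives $|1-\lambda|=O(\sqrt{\Delta/n})=o(\eta)$. Now apply (2.4) to the points that violate the desired conclusions. This proves the upper bound in (a) and the length bound in (c).

*Primal points.* Suppose $\|w+\sigma h\|\le\sigma\|\gamma\|$, and take any $a$. Put
$$\lambda=\sigma/r,\qquad \xi=w-\lambda t^\circ,\qquad \delta=|1-\lambda|+|a|,\qquad \omega=\|\xi\|/\sqrt n,\qquad \tilde e=\varepsilon-a\mathbf 1-w.$$
The constraint reads $\|\lambda cu^\circ+\xi\|\le\lambda r\|\gamma\|$. Squaring it and using $\tilde e=e^\circ+(1-\lambda)t^\circ-a\mathbf 1-\xi$, we get
$$(u^\circ)'\tilde e\ge L^\circ+\frac{n\omega^2}{2c(1+\delta)}-(1+\delta)O_p(\sqrt n).$$

Let $I=\{i:|z_i|\le c/2,\ |\varepsilon_i|\le1\}$. On $I$ we have $|u_i^\circ|\le1/2$ and $\tilde e_i=(1-\lambda)\varepsilon_i-a-\xi_i$. By the law of large numbers, uniformly over directions in the plane, there is $c_1>0$ such that w.h.p. $\sum_I|(1-\lambda)\varepsilon_i-a|\ge c_1n\delta$ for all $(\lambda,a)$. Hence
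$$\|\tilde e\|_1-(u^\circ)'\tilde e\ge n(c_1\delta-\omega)_+/2.$$
Considering separately $\omega\ge c_1\delta/2$ and $\omega<c_1\delta/2$, we find $c_2>0$ with
$$\|\tilde e\|_1\ge L^\circ+c_2n\frac{\delta^2+\omega^2}{1+\delta}-(1+\delta)O_p(\sqrt n).$$
Thus, w.h.p., $\|\tilde e\|_1\le L^\circ+2\Delta$ forces first $\delta\le1$ and then $\delta+\omega=o(\eta)$. It also forces $\|\tilde e\|_1\ge L^\circ-\Delta$ and $\|\tilde e-e^\circ\|=o(\sqrt n)$. The last bound makes the average of $\psi(\varepsilon_i-\tilde e_i,\tilde e_i)$ converge to $E\psi(t^\circ,e^\circ)$. Applying (2.5) proves the rest of (a), the length bound in (b), and (d).

The sets in (b) and (c) are convex and lie in spherical shells of width $2\eta$. By the parallelogram law, their diameters are $O(\sqrt\eta)=o(n^{-1/9})$. □

**Proposition 1.** *Under Conditions 1 and 3, put*
$$\tau_0=\frac{1-\kappa}{2g(c)}.$$
*Then $\hat\tau_1\to\tau_0$ and $\hat\tau_2,\hat\tau_4\to2\tau_0$ in probability, while $\hat\tau_3=\hat\tau_5=0$ w.h.p.*

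**Proof:** Regularity follows as in Theorem 1, because $\theta$ now always has a nonzero slope. By Lemma 2(d) and (2.3), Lemma 1 applies. The event $e^\circ>0$ is $\{\varepsilon_1>c-rZ\}$, and $t^\circ=c-rZ$ on this event. Conditioning on $Z$ in (2.1) gives $(1-\kappa)p_0=Ef(c-rZ)=g(c)$. □

### 2.3. Choice of $\tau$

We next find the scale that $D_p$ requires. Let $L_{-j}$ be the minimal sum of absolute residuals without predictor $j$, and let $\Omega=\Sigma^{-1}$. Put
$$R_j=2(L_{-j}-L),\qquad A_j=\frac{\sqrt d\,\hat\beta_j}{r\sqrt{\Omega_{jj}}},\qquad \tau_*=\frac{r^2}{c}.$$
The constant $\tau_*$ is the analogue of the rescaling constant of Sur *et al.* (2019). We need an expansion that holds for a nonsmooth loss and for all $j$ simultaneously. As in El Karoui *et al.* (2013), we use rotational invariance.

**Proposition 2.** *Under Conditions 1 and 3,*
$$\max_{j\le d}\big|\min(R_j/\tau_*,\ell^2)-\min(A_j^2,\ell^2)\big|=o_p(1).$$

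**Proof:** Put $\alpha=\sqrt d/r$. For a unit vector $v$, define the convex profile and its conjugate
$$H_v(x)=\min\{Q(a,b)-L:\alpha v'(\hat b-b)=x\},\qquad K_v(s)=\sup_x\{sx-H_v(x)\}.$$
Both are nonnegative and vanish at zero. Let $v_j$ be the normalized $j$th column of $\Sigma^{-1/2}$. Then $R_j=2H_{v_j}(A_j)$. Set $\delta=n^{-1/20}$ and $\mathcal G=\delta\mathbb Z\cap[-2\tau_*\ell,2\tau_*\ell]$.

*Step 1: the conjugate hardly depends on $v$.* Let $\mathcal E$ be the event that $\{b:\min_aQ(a,b)\le L+\Delta\}$ has diameter at most $n^{-1/9}$. It holds w.h.p. by Lemma 2. On $\mathcal E$, convexity gives
$$Q(a,b)-L\ge\Delta n^{1/9}\|b-\hat b\|\quad\text{whenever }\|b-\hat b\|>n^{-1/9}.$$
For $|s|\le\ell^2$ and large $n$, the supremum in
$$K_v(s)=\sup_{a,b}\{s\alpha v'(\hat b-b)-Q(a,b)+L\}$$
can therefore be restricted to $\|b-\hat b\|\le n^{-1/9}$. Thus $v\mapsto K_v(s)$ has Lipschitz constant at most $\ell^2\alpha n^{-1/9}$.

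Let $\bar K(s)$ be its average over the unit sphere. Call $v$ *typical* if $|K_v(s)-\bar K(s)|\le\delta^2$ for all $s\in\mathcal G$. By concentration on the sphere, the other directions have measure at most $2|\mathcal G|\exp(-c_3n^{1/45}/\ell^4)$ for some $c_3>0$. Both $\mathcal E$ and $\bar K$ are unchanged when $W$ is multiplied on the right by an orthogonal matrix. Hence, for every fixed $v$ and large $n$,
$$\Pr(\mathcal E,\ v\text{ is not typical})\le \exp(-\ell^4). \tag{2.6}$$
In particular, all the $v_j$ are typical w.h.p.

*Step 2: the score and the coefficient have matching laws.* Let $u^v$ be the dual solution of least norm for the model restricted to $v'b=0$. It is a function of $\varepsilon$ and $W(I-vv')$, so it is independent of $Wv$. Put
$$A(v)=\alpha v'\hat b,\qquad S(v)=(Wv)'u^v/\alpha.$$
We have $(u^v)'\varepsilon=L+H_v(A(v))$ and $Q(a,b)\ge(u^v)'\varepsilon-\alpha S(v)v'b$ for all $(a,b)$. Thus $S(v)\in\partial H_v(A(v))$, or equivalently
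$$A(v)\in\partial K_v(S(v)). \tag{2.7}$$

Let $J$ consist of the first $d_0=\lfloor\sqrt n\rfloor$ coordinates, and let $\mu$ be the uniform measure on the unit sphere of $\mathbb R^J$. Let $u^J$ be the dual solution of least norm for the model without the columns $W_J$. Lemma 2 applies to this smaller model with the same $L^\circ$. For $v\in\mathbb R^J$, both $u^v$ and $u^J$ are feasible in it and have value at least $L$. Hence, w.h.p.,
$$\|u^v-u^J\|\le n^{1/2-1/9}\quad\text{for all such }v.$$

Define $\zeta_1=\alpha\hat b_J$ and $\zeta_2=W_J'u^J/(\alpha\tau_*)$. Given $(u^v,u^J)$, the difference $S(v)-\tau_*v'\zeta_2$ is centred normal. Its standard deviation is $O(n^{-1/9})$ when the last bound holds at $v$.

Each $\zeta_i$ has length $\sqrt{d_0}\{1+O_p(\eta)\}$. For $\zeta_1$, this follows from Lemma 2(b) and the uniform direction of $\hat b$. For $\zeta_2$, it follows from Lemma 2(c), conditional normality and $qr^2/\kappa=\tau_*^2$.

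Put $Y_i(v)=\sqrt{d_0}\,v'\zeta_i/\|\zeta_i\|$. Under $\mu$, the variables $Y_1$ and $Y_2$ have exactly the same density, proportional to $(1-x^2/d_0)^{(d_0-3)/2}$. Every interval of length $\delta$ in $[-3\ell,3\ell]$ has mass at least $\exp(-6\ell^2)$, and $\mu(|Y_i|>\ell^2)\le2\exp(-\ell^4/2)$.

By these bounds, (2.6), Fubini's theorem and Markov's inequality, w.h.p. there is a set $\mathcal V$ of typical directions with $\mu(\mathcal V^c)\le \exp(-\ell^3)$ on which
$$|A(v)-Y_1(v)|\le\delta,\qquad |S(v)-\tau_*Y_2(v)|\le\delta.$$

*Step 3: the conjugate is quadratic.* Take $s,s+\delta\in\mathcal G$ and $x=(s+2\delta)/\tau_*$. Since
$$\mu(Y_2\ge x)-\mu(Y_1>x+\delta)\ge \exp(-6\ell^2)>\mu(\mathcal V^c),$$
some $v\in\mathcal V$ has $Y_2(v)\ge x$ and $Y_1(v)\le x+\delta$. For this direction, $S(v)\ge s+\delta$ and $A(v)\le s/\tau_*+O(\delta)$. By (2.7) and convexity, $K_v(s+\delta)-K_v(s)\le\delta A(v)$. Since $v$ is typical,
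$$\bar K(s+\delta)-\bar K(s)\le s\delta/\tau_*+O(\delta^2).$$
The same argument with $x=(s-\delta)/\tau_*$ gives a direction with $Y_2\le x$ and $Y_1\ge x-\delta$, and hence the matching lower bound. Summing from zero yields $\bar K(s)=s^2/(2\tau_*)+O(\delta\ell)$ on $\mathcal G$.

For typical $v$, monotonicity on each side of zero extends this expansion to $K_v(s)$ for all $|s|\le3\tau_*\ell/2$. If $|x|\le\ell$, the concave function $sx-K_v(s)$ is larger at $s=\tau_*x$ than at the ends of that interval. Its maximum is therefore attained inside, and
$$H_v(x)=\tau_*x^2/2+O(\delta\ell),\qquad |x|\le\ell.$$
Monotonicity of $H_v$ on each side of zero deals with $|A_j|>\ell$. □

## 3. Performance of $D_p$

The required scale is $\tau_*$, whereas deletion gives $\tau_0$. Write $\rho=\tau_*/\tau_0$.

**Theorem 2.** *Assume Conditions 1 and 3. If a submodel omits one predictor, whose coefficient is zero, then $D_p$ computed with $\hat\tau_1$ converges in law to $\rho\chi^2_1$. The constant $\rho$ has the following properties.*

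(a) *For every $f$ and every $\kappa\in(0,1)$,*
$$\rho=1+\frac{E[\varepsilon_1z;\,|z|\le c]}{c^2(1-\kappa)}>1. \tag{3.1}$$

(b) *If $f$ is unimodal, then $\rho<1+\kappa/\{3(1-\kappa)\}$.*

(c) *For every $f$, $\rho=1+\kappa/3+o(\kappa)$ as $\kappa\to0$.*

**Proof:** On an enlarged probability space, write $\hat b=\|\hat b\|\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_d)$. Each $G_j=v_j'\zeta$ is standard normal. By Lemma 2(b), uniformly in $j$,
$$A_j=\frac{\sqrt d\,\beta_j}{r\sqrt{\Omega_{jj}}}+\{1+O_p(\eta)\}G_j. \tag{3.2}$$
The limit law now follows from Propositions 1 and 2.

(a) Integration by parts in $Z$ gives
$$E[rZz;\,|z|\le c]=r^2\{\kappa-2cg(c)\}.$$
By (2.3),
$$E[z^2;\,|z|\le c]=\kappa r^2-c^2(1-\kappa).$$
Subtracting the first identity from the second, we obtain
$$E[\varepsilon_1z;\,|z|\le c]=2cr^2g(c)-c^2(1-\kappa)=c^2(1-\kappa)(\rho-1).$$
Given $\varepsilon_1=x$, the expectation on the left equals
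$$\frac xr\int_0^c w\Big\{\varphi\Big(\frac{w-x}{r}\Big)-\varphi\Big(\frac{w+x}{r}\Big)\Big\}\,dw,$$
which is positive for every $x\ne0$.

(b) Put $\nu=E(z^2/c^2\mid|z|\le c)$. Then $\kappa r^2=c^2(1-\kappa+\kappa\nu)$, so
$$\rho=\frac{2cg(c)}{\kappa}\Big(1+\frac{\kappa\nu}{1-\kappa}\Big). \tag{3.3}$$
A convolution of symmetric unimodal densities is unimodal. Since $g$ is also real analytic, it is strictly decreasing on $[0,\infty)$. Hence $2cg(c)<\kappa$ and $\nu<1/3$.

(c) The equations (2.3) give $\kappa\le c^2/r^2\le\kappa/(1-\kappa)$. Consequently
$$\kappa\ge\Pr(|\varepsilon_1/r+Z|\le\sqrt\kappa)\ge2\sqrt\kappa\,\varphi(2)\Pr(|\varepsilon_1|\le r).$$
Thus $r\to0$ and $c\to0$ as $\kappa\to0$. By bounded convergence, $g(0)\to f(0)$ and
$$r^2g''(w)=E\{(Z^2-1)f(w-rZ)\}\to0$$
uniformly on $|w|\le c$. Since $g'(0)=0$, it follows that $g(w)=g(0)+o(c^2/r^2)=g(0)+o(\kappa)$ on this interval. Therefore $2cg(c)/\kappa=1+o(\kappa)$ and $\nu\to1/3$. Substitution in (3.3) completes the proof. □

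Parts (b) and (c) suggest the corrected estimators
$$\tilde\tau_i=\Big\{1+\frac{k}{3(n-k)}\Big\}\hat\tau_i,\qquad i=1,2,4. \tag{3.4}$$
In the setting of Theorem 2 with unimodal errors, the $\chi^2_1$ test based on $\tilde\tau_1$ has asymptotic size below its nominal level for every $\kappa$. By (c), no constant smaller than $1/3$ has this property for any of these error laws.

For normal errors, with $x=\Phi^{-1}\{(1+\kappa)/2\}$,
$$\rho=\frac{2\varphi(x)\{\kappa-2x\varphi(x)+x^2(1-\kappa)\}}{x\kappa(1-\kappa)}.$$
Table 1 evaluates this formula at the ratios used by Shende and Kashid.

*Table 1: Miscalibration of $D_p$ for normal errors*

| $\kappa$ | 1/5 | 1/4 | 1/3 | 1/2 |
|---|---|---|---|---|
| $\rho$ | 1.060 | 1.073 | 1.092 | 1.126 |
| Bound in Theorem 2(b) | 1.083 | 1.111 | 1.167 | 1.333 |
| Limiting size of the 5% test using $\hat\tau_1$ | 0.057 | 0.058 | 0.061 | 0.065 |

## 4. Kick-off algorithm for model selection

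The kick-off algorithm based on (1.2) retains predictor $j$ if and only if
$$(1-1/n)R_j/\hat\tau>\lambda_n,\qquad \lambda_n=C_n(k)-C_n(k-1).$$
Call predictor $j$ irrelevant if $\beta_j=0$, and let $N_n$ be the number of irrelevant predictors retained. Let $\Gamma$ have entries $\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. Up to the sign of its off-diagonal entries, this is the partial correlation matrix.

**Condition 4.** *$\min_{j\ge1:\,\beta_j\ne0}\ n\beta_j^2/(\Omega_{jj}\log n)\to\infty$, where $j$ indexes the slopes.*

**Condition 5.** *At least a fixed positive fraction of the predictors is irrelevant, and $\|\Gamma\|$ is bounded.*

Condition 4 is used only to retain the relevant predictors, and Condition 5 only to prove overfitting. Positively equicorrelated predictors have $\|\Gamma\|\le2$.

**Theorem 3.** *Assume Conditions 1 and 3. Suppose that $\hat\tau\to\tau_\infty\in(0,\infty)$ in probability and $\lambda_n/\log n\to\lambda_0\in(0,\infty)$. Put $\vartheta=\lambda_0\tau_\infty/(2\tau_*)$.*

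(a) *If $\vartheta>1$, then $N_n=0$ w.h.p. If Condition 4 also holds, the algorithm selects exactly the relevant predictors w.h.p.*

(b) *If $\vartheta<1$ and Condition 5 holds, then $N_n=n^{1-\vartheta+o_p(1)}$.*

**Proof:** Fix a small $\epsilon>0$. By Proposition 2 and (3.2), the following holds w.h.p. for all irrelevant predictors simultaneously. Predictor $j$ is retained if $G_j^2>2(\vartheta+\epsilon)\ell$, and it is dropped if $G_j^2<2(\vartheta-\epsilon)\ell$.

The expected number of indices with $G_j^2\ge2(\vartheta-\epsilon)\ell$ is at most $2n^{1-\vartheta+\epsilon}$. This proves the first claim in (a) and the upper bound in (b). Since $\max_j|G_j|=O_p(\sqrt\ell)$, Condition 4 makes $\min(A_j^2,\ell^2)/\ell$ diverge uniformly over the relevant predictors. All of them are therefore retained w.h.p.

For the lower bound in (b), note that $(G_j)$ has correlation matrix $\Gamma$, and $\sum_j\Gamma_{ij}^2\le\|\Gamma\|^2$. A greedy choice gives at least $c_\epsilon n$ irrelevant indices with pairwise correlations at most $\epsilon$, for some $c_\epsilon>0$. Divide them into groups of size $\lfloor n^\chi\rfloor$, where $\chi=(\vartheta+2\epsilon)/(1-\epsilon)<1$.

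By Slepian's inequality, the maximum of $G_j$ over a group is stochastically at least the maximum of as many standard normals with common correlation $\epsilon$. The latter is
$$\{1+o_p(1)\}\sqrt{2(\vartheta+2\epsilon)\ell}.$$
Thus each group contains an index with $G_j^2>2(\vartheta+\epsilon)\ell$ with probability tending to one, uniformly over the groups. By Markov's inequality, at least half of the groups do so w.h.p. Hence $N_n\ge c_\epsilon n^{1-\chi}/3$ w.h.p., and $\epsilon$ is arbitrary. □

Three of the penalties of Shende and Kashid are $P_3=2p\log p$, $P_4=p\log n$ and $P_5=p(\log n+1)$.

**Corollary 1.** *Assume Conditions 1 and 3. Run the kick-off algorithm with $\hat\tau_2$ or $\hat\tau_4$ and the penalty $P_4$ or $P_5$, or with $\hat\tau_1$ and the penalty $P_3$.*

(a) *Under Condition 5, $N_n=n^{1-1/\rho+o_p(1)}$. The probability of selecting the optimal model therefore tends to zero, for every $f$ and every $\kappa\in(0,1)$.*

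(b) *If $f$ is unimodal and Condition 4 holds, replacing $\hat\tau_i$ by $\tilde\tau_i$ makes the algorithm consistent, for every $\Sigma$.*

**Proof:** The penalties $P_4$ and $P_5$ have $\lambda_0=1$, and $P_3$ has $\lambda_0=2$. By Proposition 1, each listed rule has $\vartheta=1/\rho$, which is below one by Theorem 2(a). After the correction (3.4), $\vartheta>1$ by Theorem 2(b). Theorem 3 gives both claims. □

To first order, all these rules compare $R_j/\hat\tau_1$ with $2\log n$. If the null statistics were exactly $\chi^2_1$, this threshold would admit an irrelevant predictor with probability $O(1/\sqrt{\log n})$. The strict inequality (3.1) turns this vanishing probability into polynomially many false selections.

Table 2 compares the theory with the simulation in Table 6 of Shende and Kashid, for $k=100$, no outliers, $\hat\tau_4$ and $P_4$. The two approximations are $100\{\Pr(\rho\chi^2_1\le2\log n)\}^{89}$, taking 89 predictors to be irrelevant. They ignore dependence and the sampling error of $\hat\tau_4$, so they serve only as an illustration.

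*Table 2: Percentage of optimal model selection by the kick-off algorithm*

| $n$ | 500 | 400 | 300 | 200 |
|---|---|---|---|---|
| Approximation with $\rho=1$ | 96.3 | 95.3 | 93.7 | 90.4 |
| Approximation with $\rho$ from Table 1 | 94.7 | 92.9 | 89.6 | 82.5 |
| Reported simulation | 93.7 | 90.2 | 85.4 | 82.5 |

## 5. Discussion

In both designs studied here, the spacing estimators that keep the zero residuals collapse to zero. Whether deletion is a sufficient remedy depends on the design as well as on $k/n$. For odd cells, the same quantity $Ef(M^+)$ governs the curvature of the objective and the density of small residuals, so the calibration is asymptotically exact. For normal predictors, deletion always leaves the scale too small, and the leading term $\kappa/3$ of the relative error does not depend on the error law. The correction (3.4) requires no tuning and no further fit.

The proofs use symmetric errors and normal predictors, and we make no claim for skewed errors or general fixed designs. The selection results concern the kick-off algorithm only. Exhaustive and stepwise searches compare different pairs of models, and Corollary 1 does not apply to them.
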